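# A Short Proof of Exact Recovery for Nonnegative Low Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Ng showed that an inexact Riemannian gradient descent method, started by resampling and trimming, recovers an incoherent nonnegative $n_1$-by-$n_2$ matrix of rank $r$ from $\mathcal O(r^2s\log^2s)$ random entries, where $s=\max\{n_1,n_2\}$. We give a short proof that imports only the matrix Bernstein inequality. The error of an iterate lies exactly in the tangent space formed from the column space of the target and the row space of the iterate. Hence one operator norm controls both the initialization and the main iteration, and no curvature estimate is needed. The argument also lowers the factor $\mu_0^2\kappa^6$ in the sampling bound to $\mu_0\kappa^4$.

**AMS subject classifications:** 15A83, 65F55

**Key words:** Matrix completion, tangent spaces, nonnegative matrices, trimming.

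## 1 Introduction

Matrix completion asks for a low rank matrix $X\in\mathbb R^{n_1\times n_2}$ when only the entries in a set $\Omega$ of $m$ positions are known. For data such as images and word counts, $X$ is also nonnegative. This leads to the model

$$
\text{minimize }\ \tfrac12\|\mathcal P_\Omega(Z-X)\|_F^2\qquad\text{subject to }\ \operatorname{rank}(Z)=r,\quad Z\ge0, \tag{1.1}
$$

where $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero.

Without the sign constraint, guarantees are known for convex methods [1–4] and for non-convex methods, see for instance [5]. For the Riemannian approach [6], Wei, Cai, Chan and Leung [7] proved recovery from $\mathcal O(r^2s\log^2s)$ entries. Cai, Lu and You [8] and Hariri [9] recently reached bounds linear in $r$, for different algorithms and by much longer arguments.

For nonnegative matrices, an alternating direction algorithm was proposed in [10]. Song and Ng [11] added a nonnegative projection to the method of [7]. Their main result [11, Theorem 3.1] is that the iterates converge to $X$ with high probability when

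$$
m\gtrsim\frac{\mu_0^2}{\varepsilon_0^2}\,\kappa^6\beta sr^2\log s\,\log\Big(\frac{s\log s}{24\varepsilon_0}\Big). \tag{1.2}
$$

Here $\mu_0$ and $\kappa$ are the incoherence parameter and the condition number of $X$, $\beta>1$ governs the failure probability, and $0<\varepsilon_0<2/27$ governs the rate.

The proof in [11], which is the only one we know, follows [7]. In each of the two stages it splits the error into a tangent term, a normal term and a cross term. These are estimated with the help of results quoted from [1, 7]: two sampling theorems, a curvature bound, an asymmetric restricted isometry property and a trimming lemma.

In this paper the error is not split. If $X=U\Sigma V^\top$ and $Z=A\Sigma'B^\top$, then

$$
(I-P_U)(X-Z)(I-P_B)=0, \tag{1.3}
$$

where $P_M$ is the orthogonal projection onto the column space of $M$. So $X-Z$ belongs to a tangent space, although in general neither the one at $X$ nor the one at $Z$. A gradient step acts linearly on this space, and in both stages it is enough to bound the norm of that action. The normal and cross terms never appear, and none of the results quoted in [11] is assumed.

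The identity (1.3) is elementary, and a left space of one matrix is paired with a right space of another in [9] as well. Our contribution is to base the whole analysis on it. The two-stage plan is that of [7, 11], and other borrowed ideas are credited where they occur.

Section 2 treats local convergence. Section 3 treats the initialization and proves the recovery theorem. Section 4 concludes.

## 2 The algorithm

### 2.1 Mathematical preliminaries

Throughout, $X=U\Sigma V^\top$ is the skinny SVD of a nonnegative matrix of rank $r$. We set $\sigma=\sigma_r(X)$, $\kappa=\|X\|/\sigma$, $N=n_1n_2$ and $s=\max\{n_1,n_2\}\ge3$. The norm $\|\cdot\|$ is the spectral norm, also for operators on $(\mathbb R^{n_1\times n_2},\|\cdot\|_F)$.

Let $\pi_+$ replace negative entries by zero. Let $\pi_r$ be the rank $r$ truncated SVD, with ties broken by a fixed rule. Since $X\ge0$, and since $\pi_r(W)$ is at least as close to $W$ as $X$ is,

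$$
\|\pi_+(W)-X\|_F\le\|W-X\|_F,\qquad\|\pi_r(W)-X\|_F\le2\|W-X\|_F. \tag{2.1}
$$

The second inequality also holds in the spectral norm.

For $A\in\mathbb R^{n_1\times r}$ and $B\in\mathbb R^{n_2\times r}$ of rank $r$, put

$$
T(A,B)=\{Y:(I-P_A)Y(I-P_B)=0\},\qquad T=T(U,V).
$$

Then $T(A,B)$ is the tangent space of the rank $r$ manifold at any $A\Sigma'B^\top$ with $\Sigma'$ invertible. The orthogonal projection onto it is $\mathcal P_{T(A,B)}Y=Y-(I-P_A)Y(I-P_B)$. This formula gives

$$
\|\mathcal P_{T(A,B)}-\mathcal P_T\|\le\|P_A-P_U\|+\|P_B-P_V\|, \tag{2.2}
$$

$$
\|\mathcal P_{T(A,B)}(e_ie_j^\top)\|_F^2\le\|P_Ae_i\|^2+\|P_Be_j\|^2. \tag{2.3}
$$

We need one standard perturbation bound (compare [7, Lemma 4.1]).

**Lemma 2.1.** *If $M$ and $M'$ have the same size and rank $r$, then*

$$
\|P_M-P_{M'}\|\le\|(I-P_M)P_{M'}\|_F\le\|M-M'\|_F/\sigma_r(M).
$$

*Proof.* Write $P=P_M$ and $P'=P_{M'}$. Both $(I-P)P'$ and $(I-P')P$ have Frobenius norm $d=(r-\operatorname{tr}PP')^{1/2}$. The two terms of $(P-P')x=P(I-P')x-(I-P)P'x$ are orthogonal, so

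$$
\|(P-P')x\|^2\le d^2\|(I-P')x\|^2+d^2\|P'x\|^2=d^2\|x\|^2 .
$$

The bound on $d$ follows from $(I-P')P=(I-P')(M-M')M^\dagger$. □

For a nonempty set $\Gamma$ of positions, let $p_\Gamma=|\Gamma|/N$ and $\mathcal R_\Gamma=p_\Gamma^{-1}\mathcal P_\Gamma$. We write $p=p_\Omega$. For subspaces $S,S'$ of $\mathbb R^{n_1\times n_2}$, define

$$
\Delta_\Gamma(S,S')=\|(\mathcal P_S\mathcal R_\Gamma-\mathcal I)\mathcal P_{S'}\|.
$$

In particular, $\Delta_\Gamma(S,S)=\|\mathcal P_S\mathcal R_\Gamma\mathcal P_S-\mathcal P_S\|$ is the usual isometry constant on $S$. The next lemma is the key step.

**Lemma 2.2.** *Let $Z=A\Sigma'B^\top$ have rank $r$, and put $S=T(A,B)$ and $S'=T(U,B)$. Then*

$$
\|Z+\mathcal P_S\mathcal R_\Gamma(X-Z)-X\|_F\le\Delta_\Gamma(S,S')\,\|Z-X\|_F .
$$

*Proof.* We have $(I-P_U)X=0$ and $Z(I-P_B)=0$, so $X-Z\in S'$. The matrix on the left is therefore $(\mathcal P_S\mathcal R_\Gamma-\mathcal I)\mathcal P_{S'}(X-Z)$. □

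Next we show that $\Delta_\Gamma$ stays small near $(T,T)$. The case of one tangent space $S=S'$ corresponds to [11, Lemma 2.2] and [7, Lemma 4.2].

**Lemma 2.3.** *Let $\varepsilon>0$. Suppose that $\Delta_\Gamma(T,T)\le\varepsilon$ and*

$$
\|\mathcal P_S-\mathcal P_T\|,\ \|\mathcal P_{S'}-\mathcal P_T\|\le\frac{\varepsilon\sqrt{p_\Gamma}}{2(1+\varepsilon)}.
$$

*Then $\Delta_\Gamma(S,S')$, $\Delta_\Gamma(S,S)$ and $\Delta_\Gamma(S',S')$ are at most $5\varepsilon/2$.*

*Proof.* It suffices to treat $\Delta_\Gamma(S,S')$, since $S=S'$ is allowed. Put $\eta=\varepsilon/(2+2\varepsilon)$ and $\mathcal F_S=p_\Gamma^{-1/2}\mathcal P_\Gamma\mathcal P_S$, so that

$$
\Delta_\Gamma(S,S')=\|\mathcal F_S^*\mathcal F_{S'}-\mathcal P_{S'}\| .
$$

We have $\|\mathcal F_T\|^2\le1+\varepsilon$. Replacing $S$ and $S'$ by $T$ changes each of $\mathcal F_S$, $\mathcal F_{S'}$ and $\mathcal P_{S'}$ by at most $\eta$. Hence

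$$
\Delta_\Gamma(S,S')\le\varepsilon+2\eta\sqrt{1+\varepsilon}+\eta^2+\eta\le\varepsilon+3\eta(1+\varepsilon)=5\varepsilon/2 .\qquad\square
$$

### 2.2 The inexact Riemannian gradient descent method

The main iteration of [11] is as follows, where $T_l$ is the tangent space at $X_l$. If the search direction vanishes, we take $\alpha_l=0$.

> **Algorithm 2.1** (Inexact Riemannian gradient descent). Given $X_0$, for $l=0,1,\dots$:
>
> 1. $D_l=\mathcal P_{T_l}\mathcal P_\Omega(X-X_l)$;
> 2. $\alpha_l=\langle D_l,D_l\rangle/\langle D_l,\mathcal P_\Omega D_l\rangle$;
> 3. $W_l=X_l+\alpha_lD_l$;
> 4. $X_{l+1}=\pi_r(\pi_+(W_l))$.

The lemmas above give [11, Theorem 2.1], with the constant $22$ replaced by $20$.

**Theorem 2.1.** *Let $0<\varepsilon_0<2/27$ and $\Delta_\Omega(T,T)\le\varepsilon_0$. Suppose that $X_0$ has rank at most $r$ and*

$$
\|X_0-X\|_F\le\frac{\varepsilon_0\sqrt p}{4(1+\varepsilon_0)}\,\sigma. \tag{2.4}
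$$

*Then for all $l\ge0$,*

$$
\|X_l-X\|_F\le\gamma^l\|X_0-X\|_F,\qquad\gamma=\frac{20\varepsilon_0}{2-5\varepsilon_0}<1. \tag{2.5}
$$

*Proof.* Assume inductively that $X_l$ obeys (2.4). As $X$ is a fixed point, we may suppose that $E=X-X_l\ne0$. Since $\|E\|_F<\sigma$, the matrix $X_l$ has rank exactly $r$. Let $A\Sigma'B^\top$ be its skinny SVD, and put $S=T(A,B)=T_l$ and $S'=T(U,B)$.

By Lemma 2.1 and (2.2), both $\mathcal P_S$ and $\mathcal P_{S'}$ are within $2\|E\|_F/\sigma$ of $\mathcal P_T$. So Lemma 2.3 bounds $\Delta_\Omega(S,S')$ and $\Delta_\Omega(S,S)$ by $d=5\varepsilon_0/2<1$.

Put $H=\mathcal P_S\mathcal R_\Omega E=D_l/p$. Lemma 2.2 gives $\|H-E\|_F\le d\|E\|_F$, so $H\neq0$. Since $H\in S$, the quotient $\lambda=\langle H,\mathcal R_\Omega H\rangle/\langle H,H\rangle$ lies in $[1-d,1+d]$. As $\alpha_lD_l=H/\lambda$, (2.1) yields

$$
\|X_{l+1}-X\|_F\le2\|W_l-X\|_F=\frac2\lambda\|(H-E)+(1-\lambda)E\|_F\le\frac{4d}{1-d}\|E\|_F=\gamma\|E\|_F .\qquad\square
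$$

## 3 The initialization and sampling complexity

It remains to secure the two hypotheses of Theorem 2.1. From now on $X$ is incoherent in the following sense.

**Definition 3.1** ([1]). *The matrix $X$ is $\mu_0$-incoherent if $\|P_Ue_i\|^2\le\mu_0r/n_1$ and $\|P_Ve_j\|^2\le\mu_0r/n_2$ for all $i,j$.*

Necessarily $\mu_0\ge1$. Put $b=8\mu_0rs$, and call a subspace $S$ *flat* if

$$
N\|\mathcal P_S(e_ie_j^\top)\|_F^2\le b\qquad\text{for all }i,j.
$$

By (2.3), $T$ is flat.

The set $\Omega$ is a uniformly random set of $m$ positions, which is the Bernoulli model given $|\Omega|=m$. The initialization of [11] is as follows.

> **Algorithm 3.1** (Initialization by resampling and trimming). Split $\Omega$ uniformly at random into disjoint groups $\Omega_0,\dots,\Omega_L$ of size $\hat m=\lfloor m/(L+1)\rfloor$, leaving any remainder aside. Set $Z_0=\pi_r(\mathcal R_{\Omega_0}X)$. For $l=0,\dots,L-1$:
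>
> 1. compute the truncated SVD $\pi_r(Z_l)=U_l\Sigma_lV_l^\top$;
> 2. form $A_l$ by scaling each row of $U_l$ that is longer than $\sqrt{\mu_0r/n_1}$ down to that length, form $B_l$ from $V_l$ likewise with $\sqrt{\mu_0r/n_2}$, and set $\hat Z_l=A_l\Sigma_lB_l^\top$;
> 3. $Z_{l+1}=\pi_+\big(\pi_r\big(\hat Z_l+\mathcal P_{T(A_l,B_l)}\mathcal R_{\Omega_{l+1}}(X-\hat Z_l)\big)\big)$.
>
> **Output:** $Z_L$.

The map $\pi_+$ may raise the rank, and Algorithm 2.1 needs a tangent space at its starting point. We therefore start it at $X_0=\pi_r(Z_L)$. Remark 3.1 shows that starting at $Z_L$ itself works too.

We begin with trimming, which goes back to [5, 7]. Comparing $A_l$ with $P_UU_l$ removes the need to align $U_l$ with $U$ by a rotation.

**Lemma 3.1.** *Suppose that $\|Z_l-X\|_F\le h\sigma/2$ with $h\le1/2$. Then $\hat Z_l$ has rank $r$ and $\|\hat Z_l-X\|_F\le4\kappa h\sigma$. Moreover, $T(A_l,B_l)$ and $T(U,B_l)$ are flat, and their projections are within $4h$ of $\mathcal P_T$.*

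*Proof.* By (2.1), $Y=\pi_r(Z_l)$ satisfies $\|Y-X\|_F\le h\sigma$, so it has rank $r$. Among all matrices with rows of length at most $\sqrt{\mu_0r/n_1}$, the matrix $A_l$ is nearest to $U_l$ in the Frobenius norm. By incoherence, $P_UU_l$ is such a matrix. So Lemma 2.1, applied to $X$ and $Y$, gives

$$
\|A_l-U_l\|_F\le\|(I-P_U)U_l\|_F\le h .
$$

Hence $\sigma_r(A_l)\ge1/2$. Using Lemma 2.1 for the pairs $(U_l,A_l)$ and $(X,Y)$, we get

$$
\|P_{A_l}e_i\|\le2\|A_l^\top e_i\|\le2\sqrt{\mu_0r/n_1},\qquad\|P_{A_l}-P_U\|\le h+h .
$$

The same argument applies to $B_l$. Now (2.2) and (2.3) prove the claims about the two subspaces.

Finally, $\|A_l\|\le1$ because rows were only scaled down, and $\|\Sigma_l\|\le(\kappa+\frac12)\sigma$. From

$$
\hat Z_l-X=A_l\Sigma_l(B_l-V_l)^\top+(A_l-U_l)\Sigma_lV_l^\top+(Y-X)
$$

we obtain $\|\hat Z_l-X\|_F\le(2\kappa+2)h\sigma\le4\kappa h\sigma$. □

Our probabilistic tool is the matrix Bernstein inequality [2]. By Hoeffding's comparison [13], it also holds for sampling without replacement [12].

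**Lemma 3.2** (Theorem 1 in [12], rectangular form). *Let $(M_\omega)_{\omega\in\Gamma}$ be a finite family of real $d_1\times d_2$ matrices of norm at most $a$. Suppose that the averages of $M_\omega M_\omega^\top$ and $M_\omega^\top M_\omega$ over $\Gamma$ have norm at most $2a$. If $\Lambda$ is a uniformly random $k$-subset of $\Gamma$ and $0<\delta\le1$, then*

$$
\mathbb P\Big\{\Big\|\frac1k\sum_{\omega\in\Lambda}M_\omega-\frac1{|\Gamma|}\sum_{\omega\in\Gamma}M_\omega\Big\|>\delta\Big\}\le2(d_1+d_2)\,e^{-k\delta^2/(8a)} .
$$

The statement in [12] is for centered Hermitian matrices. The form above results from centering the matrices $\begin{pmatrix}0&M_\omega\\M_\omega^\top&0\end{pmatrix}$, after which the norms and the variance are at most $2a$.

We apply it to two families. Part (i) below is the computation of [2, 3] with two subspaces in place of one (see also [7, Lemma 4.3]). Part (ii) uses row and column norms, as in [4].

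**Lemma 3.3.** *Let $\beta>1$ and $0<\delta\le1$. Let $\Lambda$ be a uniformly random $k$-subset of a fixed set $\Gamma$ of positions, where $k\ge512\,\delta^{-2}\beta\mu_0rs\log s$. Each of the following holds with probability at least $1-s^{-\beta-3}$.*

*(i) If $S,S'$ are fixed flat subspaces with $\Delta_\Gamma(S,S),\Delta_\Gamma(S',S')\le1$, then*

$$
\Delta_\Lambda(S,S')\le\Delta_\Gamma(S,S')+\delta .
$$

*In particular, $\Delta_\Lambda(T,T)\le\delta$ when $\Gamma$ consists of all positions.*

*(ii) If $\Gamma$ consists of all positions, then $\|\mathcal R_\Lambda X-X\|\le\delta\|X\|$.*

*Proof.* We check the hypotheses of Lemma 3.2 with $a=b$. The failure probability is then at most $4s^{2-8\beta}\le s^{-\beta-3}$.

(i) Take $M_{ij}=N\mathcal P_S\mathcal P_{\{(i,j)\}}\mathcal P_{S'}$, viewed as an $N\times N$ matrix. Its averages over $\Lambda$ and $\Gamma$ are $\mathcal P_S\mathcal R_\Lambda\mathcal P_{S'}$ and $\mathcal P_S\mathcal R_\Gamma\mathcal P_{S'}$. It is $N$ times the outer product of $\mathcal P_S(e_ie_j^\top)$ and $\mathcal P_{S'}(e_ie_j^\top)$, so flatness gives

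$$
\|M_{ij}\|\le b,\qquad M_{ij}M_{ij}^\top\preceq bN\mathcal P_S\mathcal P_{\{(i,j)\}}\mathcal P_S .
$$

The last operator averages over $\Gamma$ to $b\,\mathcal P_S\mathcal R_\Gamma\mathcal P_S$, which has norm at most $2b$. The product $M_{ij}^\top M_{ij}$ is treated in the same way with $S'$.

(ii) Take $M_{ij}=NX_{ij}e_ie_j^\top/\|X\|$. Since $|X_{ij}|\le\|P_Ue_i\|\,\|X\|\,\|P_Ve_j\|$, we have $\|M_{ij}\|\le\mu_0r\sqrt N\le b$. The average of $M_{ij}M_{ij}^\top$ is diagonal, with entries

$$
N\|X^\top e_i\|^2/\|X\|^2\le N\|P_Ue_i\|^2\le b .
$$

The other product is treated in the same way with columns. □

We can now run the argument of Section 2 on the initialization. The groups are disjoint, hence dependent, so we compare each one with the set from which it is drawn.

**Lemma 3.4.** *There is an absolute constant $C_1$ such that, if $\beta>1$ and $\hat m\ge C_1\beta\mu_0\kappa^4r^2s\log s$, then*

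$$
\|Z_L-X\|_F\le\frac{3^{-L}\sigma}{4800\,\kappa}
$$

*with probability at least $1-(2L+1)s^{-\beta-3}$.*

*Proof.* Put $\delta=1/(200\kappa)$ and $h_l=3^{-l}\delta/12$. We show by induction that $\|Z_l-X\|_F\le h_l\sigma/2$, discarding one exceptional event at each use of Lemma 3.3.

For large $C_1$, Lemma 3.3(ii) applies to $\Omega_0$ with accuracy $\delta_0=h_0/(4\kappa\sqrt{2r})\le\delta$. Since $Z_0-X$ has rank at most $2r$,

$$
\|Z_0-X\|_F\le2\sqrt{2r}\,\|\mathcal R_{\Omega_0}X-X\|\le2\sqrt{2r}\,\delta_0\kappa\sigma=h_0\sigma/2 .
$$

Now let $l<L$, and let $\Gamma$ be the set of all positions outside $\Omega_0\cup\dots\cup\Omega_l$. It is a uniformly random set of a fixed size, at least $\hat m$. So Lemma 3.3(i) gives $\Delta_\Gamma(T,T)\le\delta$. Also

$$
p_\Gamma\ge1-\frac{l+1}{L+1}\ge\frac1{l+2}\ge\frac{9^{-l}}2,\qquad\text{and so}\qquad4h_l\le\frac{\delta\sqrt{p_\Gamma}}{2(1+\delta)} .
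$$

Condition on any $\Omega_0,\dots,\Omega_l$ for which $\Delta_\Gamma(T,T)\le\delta$ and the induction hypothesis hold. Then $\Gamma$, $S=T(A_l,B_l)$ and $S'=T(U,B_l)$ are fixed, and $\Omega_{l+1}$ is a uniformly random $\hat m$-subset of $\Gamma$.

By Lemmas 3.1 and 2.3, $S$ and $S'$ are flat, and $\Delta_\Gamma(S,S')$, $\Delta_\Gamma(S,S)$ and $\Delta_\Gamma(S',S')$ are at most $5\delta/2$. Lemma 3.3(i) therefore gives $\Delta_{\Omega_{l+1}}(S,S')\le7\delta/2$. By (2.1), Lemma 2.2 and Lemma 3.1,

$$
\|Z_{l+1}-X\|_F\le2\cdot\frac{7\delta}2\cdot4\kappa h_l\sigma=0.14\,h_l\sigma\le h_{l+1}\sigma/2 .
$$

Lemma 3.3 was used $2L+1$ times in all. □

This brings us to the recovery theorem. Let

$$
L_0=\log\Big(\frac{s\log s}{24\varepsilon_0}\Big)
$$

be the last factor in (1.2). As in [7], this factor accounts for the number of groups.

**Theorem 3.1.** *Let $X$ be a nonnegative $\mu_0$-incoherent matrix of rank $r$ with condition number $\kappa$. Let $\beta>1$, $0<\varepsilon_0<2/27$ and $L\ge L_0$. Suppose that*

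$$
m\ge C\beta\mu_0rs\log s\,\big(\kappa^4r(L+1)+\varepsilon_0^{-2}\big), \tag{3.1}
$$

*where $C$ is a sufficiently large absolute constant. Then, with probability at least $1-s^{-\beta}$, Algorithm 2.1 initialized by Algorithm 3.1 converges to $X$ at the rate (2.5). In particular, for $L=\lceil L_0\rceil$, or any $L\ge L_0$ of order $L_0$, this holds under condition (1.2).*

*Proof.* By (3.1), Lemma 3.4 applies, and Lemma 3.3(i) gives $\Delta_\Omega(T,T)\le\varepsilon_0$. Since $L+1\le m\le s^2$, the total failure probability is at most $(2L+2)s^{-\beta-3}\le s^{-\beta}$.

As $m\ge s$, we have $p\ge1/s$, and hence $3^{-L}\le e^{-L_0}\le24\varepsilon_0p$. By (2.1) and Lemma 3.4,

$$
\|X_0-X\|_F\le2\|Z_L-X\|_F\le\varepsilon_0p\,\sigma/100. \tag{3.2}
$$

This implies (2.4). Theorem 2.1 is deterministic, so it applies although $X_0$ depends on $\Omega$.

For the last claim, $s\ge3$ and $\varepsilon_0<2/27$ give $L_0>1/2$, so $L+1=\mathcal O(L_0)$. Since $\mu_0,\kappa,r,\varepsilon_0^{-1}\ge1$, condition (1.2) implies (3.1). □

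The proof is complete. The following remarks cover other readings of the conventions in [11].

**Remark 3.1.** Suppose that Algorithm 2.1 starts at $X_0=Z_L$, with $T_0$ the tangent space at $\pi_r(Z_L)$. As in Theorem 2.1, $\Delta_\Omega(T_0,T_0)\le d=5\varepsilon_0/2$. Thus $\alpha_0\le1/(p(1-d))$ and $\|\mathcal P_{T_0}\mathcal P_\Omega\|^2\le p(1+d)$, so $\|\alpha_0\mathcal P_{T_0}\mathcal P_\Omega\|\le2/\sqrt p$. By (2.1) and (3.2),

$$
\|X_1-X\|_F\le2\big(1+2/\sqrt p\big)\|Z_L-X\|_F\le0.03\,\varepsilon_0\sqrt p\,\sigma .
$$

Theorem 2.1 then applies from $X_1$ on.

**Remark 3.2.** If $m$ denotes the expected size of a Bernoulli sample, then $|\Omega|\ge m/2$ except with probability $e^{-m/8}$, and one conditions on $|\Omega|$.

One may also take the groups to be independent Bernoulli sets of expected size $\hat m$, with union $\Omega$. Then the $p$ of each set is read as its inclusion probability, and $\Gamma$ is the set of all positions in the proof of Lemma 3.4. The bound of Lemma 3.2, with $k$ the expected size, follows from the Bernstein inequality for independent summands [14, Theorem 1.6]. Under (1.2), $\hat m$ alone is large enough for every use of Lemma 3.3, and the rest of the proof is unchanged.

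## 4 Conclusions

We have proved the recovery theorem of Song and Ng from elementary linear algebra and the matrix Bernstein inequality, under the weaker sampling condition (3.1). Both stages rest on Lemma 2.2, which bounds a gradient step by the single quantity $\Delta_\Gamma(S,S')$. Nonnegativity enters only through the first inequality in (2.1). The theorem therefore remains true when $\pi_+$ is replaced by the projection onto any closed convex set that contains $X$.
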